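# Variance Distortion in Stepwise Variational Inference with Regular Vines

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise variational inference (VI) fits a vine copula one tree at a time. Under the forward Kullback–Leibler (KL) divergence, it recovers a Gaussian posterior once all trees are fitted. We determine how wrong its variances can be after $\tau$ trees. We assume Gaussian marginals and pair copulas, exact forward KL minimization, and a Gaussian posterior whose covariance has condition number at most $\kappa$.

On every regular vine and in every dimension, the variance of a linear functional is underestimated by a factor of at most $\kappa(\tau+1)K^\tau$, where $K=(\kappa+1)^2/(4\kappa)$. Explicit examples show that the worst case is at least $\frac{\kappa+1}{2}K^\tau$. Thus it grows exponentially, with exact base $K$, for every $\kappa>1$, although the mean-field fit is never off by more than $\kappa$. The examples use branching vines, and their dimension is necessarily exponential in $\tau$. Exponential growth, with base at least $\sqrt K$, also occurs on greedily selected vines. Finally, overestimation is at most $4\kappa$ when $\tau(K-1)\le 1/9$, and has no dimension-free bound when $\tau(K-1)\ge2$.

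## 1 Introduction

VI replaces a posterior by the closest member of a tractable family. A richer family attains a smaller divergence, and one hopes that it also reports uncertainty more faithfully. Vine copulas offer a natural sequence of such families, starting from the mean-field (MF) and adding one tree of pair copulas at each stage.

Griesbauer et al. (2026) turn this sequence into an algorithm, which fits each tree of a D-vine with the earlier trees frozen. They prove that the forward KL version recovers a Gaussian posterior when run to the last tree. The method saves parameters only if it stops earlier, and they remark that the omitted correlations should then be approximated well if enough trees are kept. They name the learning of the tree structure as future work.

We ask how far their guarantee can be extended in these two directions, early stopping and general structures. Exact recovery at the last tree holds on every regular vine, and the divergence never increases along the way. Posterior variances behave differently. Their worst-case error grows exponentially with the number of trees, even for posteriors whose condition number is close to 1, and we find the exact rate.

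**Related Work.** Margossian and Saul (2023) and Margossian et al. (2025) analyze the variances of factorized Gaussian approximations, which is the case $\tau=0$. Brechmann et al. (2012) study truncated regular vines, and Dißmann et al. (2013) give the greedy selection rule. Hobæk Haff (2013) and Gauss and Nagler (2025) treat the sampling error of stepwise estimators. The error studied here is present without any sampling.

The truncated Gaussian fit is a covariance selection model (Dempster, 1972). It is also a special case of the approximation of Vecchia (1988) and of the factorized sparse approximate inverse of Kolotilina and Yeremin (1993). Schäfer et al. (2021) establish KL optimality of such factors, and accuracy for Green's functions of elliptic operators. We assume no structure beyond a condition number.

The closest published lower bound that we know concerns stationary sequences. There a truncated D-vine is an autoregressive approximation, whose distortion is governed by orthogonal polynomials on the unit circle. Denisov (2018) shows that these can grow like a power of the degree for weights bounded above and below. We are not aware of published work determining the growth over all regular vines.

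Our upper bound combines Kantorovich's inequality with Möbius inversion (Rota, 1964). It is related in spirit to walk-sum expansions (Malioutov et al., 2006), but needs no walk-summability. Our examples use the radial decomposition of a regular tree, as in Naimark and Solomyak (2000).

**Contributions.** In the Gaussian, forward KL setting, we prove the following.

- The worst-case underestimation over regular vines is $\kappa K^\tau$, up to a factor polynomial in $\tau$. The upper bound holds for every Vecchia approximation with at most $\tau$ conditioning variables.
- Neither greedy structure selection nor the stopping criterion of Griesbauer et al. (2026), each taken on its own, prevents exponential growth.
- A dimension-free bound on overestimation ceases to exist when $\tau$ reaches order $1/(K-1)$. For one tree we find the exact threshold.

## 2 Background

### 2.1 Vine Copulas

A regular vine on $[d]=\{1,\dots,d\}$ is a sequence of trees $T_1,\dots,T_{d-1}$ (Bedford and Cooke, 2002). The nodes of $T_1$ are the variables, and the nodes of $T_{t+1}$ are the edges of $T_t$. Two of these may be joined only if they share a node of $T_t$, which is the proximity condition.

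We identify a node with the set of variables it involves. An edge between sets $D\cup\{i\}$ and $D\cup\{j\}$ is written $(i,j;D)$. In a Gaussian vine, its parameter is the partial correlation of $Z_i$ and $Z_j$ given $Z_D$. Truncation at level $\tau$ sets all parameters beyond $T_\tau$ to zero.

### 2.2 Stepwise VI

Let the posterior be $p=\mathcal N(\mu,\Sigma)$. Step 0 minimizes $KL(p\|q)$ over factorized Gaussians. Step $t$ minimizes it over the parameters of $T_t$, with earlier parameters frozen and later ones zero. Write $q_\tau=\mathcal N(\mu,\Psi_\tau)$ for the result of step $\tau$.

For $x\in\mathbb R^d$ and $A\subseteq[d]$, define the residual vector
$$r(A):=x-\Sigma_{\cdot A}\Sigma_{AA}^{-1}x_A,\qquad r(\emptyset):=x .$$
The following standard description is verified in Appendix A.

**Lemma 2.1.** *On any regular vine, every step returns the true parameters. After relabelling the variables, $q_\tau(z)=\prod_jp(z_j\mid z_{D_j})$ for sets $D_j\subseteq[j-1]$ with $|D_j|\le\tau$. With $\sigma_j^2:=\operatorname{Var}_p(Z_j\mid Z_{D_j})$,*
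$$x^T\Psi_\tau^{-1}x=\sum_{j=1}^d\frac{r(D_j)_j^2}{\sigma_j^2}.\tag{1}$$

### 2.3 Variance Distortion

We measure underestimation and overestimation by
$$U_\tau:=\max_{a\ne0}\frac{\operatorname{Var}_p(a^TZ)}{\operatorname{Var}_{q_\tau}(a^TZ)},\qquad O_\tau:=\max_{a\ne0}\frac{\operatorname{Var}_{q_\tau}(a^TZ)}{\operatorname{Var}_p(a^TZ)}.$$
Thus some credible interval is too short by the factor $\sqrt{U_\tau}$. As largest generalized eigenvalues, these quantities also equal
$$U_\tau=\max_{x\neq0}\frac{x^T\Psi_\tau^{-1}x}{x^T\Sigma^{-1}x},\qquad O_\tau=\max_{x\neq0}\frac{x^T\Sigma^{-1}x}{x^T\Psi_\tau^{-1}x}.\tag{2}$$

Throughout, $\kappa>1$, $\tau\ge1$, and $\Sigma$ has condition number at most $\kappa$. We rescale so that $I\preceq\Sigma\preceq\kappa I$. Every conditional covariance matrix then has spectrum in $[1,\kappa]$. We write $|\cdot|$ for the Euclidean norm of a vector and set
$$g:=\frac{\kappa-1}{2\sqrt\kappa},\qquad K:=1+g^2=\frac{(\kappa+1)^2}{4\kappa},\qquad s_\tau:=\sum_{k=1}^\tau\binom\tau k^{1/2}g^k .$$
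The number $K$ is the Kantorovich constant. Let $U^*(\kappa,\tau)$ and $O^*(\kappa,\tau)$ be the suprema of $U_\tau$ and $O_\tau$ over all $d>\tau$, all such $\Sigma$, and all regular vines.

## 3 Variance Distortion in Stepwise VI

**The exact exponential rate.** Underestimation can be bounded without reference to the dimension or the vine.

**Theorem 3.1.** *On every regular vine,*
$$U_\tau\le\kappa(1+s_\tau)^2\le\kappa(\tau+1)K^\tau .$$

The difficulty is that one variable may belong to arbitrarily many sets $D_j$, with a different regression coefficient in each. The next inequality controls all these regressions at once. Since the sets are arbitrary, Theorem 3.1 also holds for every Vecchia approximation with at most $\tau$ conditioning variables.

**Proposition 3.2.** *For any sets $D_j\subseteq[d]\setminus\{j\}$ with $|D_j|\le\tau$, and any $x\in\mathbb R^d$,*
$$\sum_{j=1}^d\big(r(D_j)_j-x_j\big)^2\le s_\tau^2\,|x|^2 .$$

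The base $K$ cannot be lowered for any $\kappa$.

**Theorem 3.3.** *For every integer $B>4\kappa$, there are a Gaussian posterior with condition number at most $\kappa$, in dimension $d\le2B^{\tau+1}$, and a regular vine such that*
$$U_\tau\ge\frac{\kappa+1}{2}\Big(1-\frac{4\kappa}{B}\Big)^{2\tau+1}K^\tau .$$
*Consequently,*
$$\frac{\kappa+1}2K^\tau\le U^*(\kappa,\tau)\le\kappa(\tau+1)K^\tau,\qquad \lim_{\tau\to\infty}U^*(\kappa,\tau)^{1/\tau}=\frac{(\kappa+1)^2}{4\kappa}.$$

Exponential dimension is necessary, because (1) gives $U_\tau\le\operatorname{tr}(\Psi_\tau^{-1}\Sigma)=d$. For large $\kappa$ the examples nearly attain this bound too. Taking $B=\lceil8\kappa\rceil$ gives $U_\tau\ge(\kappa/16)^{\tau+1}$ with $d\le(18\kappa)^{\tau+1}$, so that $U_\tau\ge d^{\,1-O(1/\log\kappa)}$.

**Greedy structure selection.** One might hope that a vine adapted to the posterior avoids the problem. Call a vine *greedy* if each $T_t$ is a maximum spanning tree among the edges allowed by the proximity condition, weighted by absolute partial correlation under $p$. For Gaussian pair copulas, this is the rule of Dißmann et al. (2013) applied to exact dependence measures.

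**Theorem 3.4.** *Let $\Lambda:=2\sqrt K-1\ge\sqrt K$. There is $c_\kappa>0$ such that, for every $\tau$, some Gaussian posterior with condition number at most $\kappa$ satisfies $U_\tau\ge c_\kappa\Lambda^\tau$ on every one of its greedy vines.*

**Overestimation.** In the other direction, a fixed number of trees can cause unbounded error.

**Theorem 3.5.**

*(i) If $s_\tau<1$, then $O^*(\kappa,\tau)\le\kappa/(1-s_\tau)^2$. In particular, $O^*(\kappa,\tau)\le4\kappa$ if $\tau g^2\le1/9$.*

*(ii) If $\lceil\tau/2\rceil g^2\ge1$, then $O^*(\kappa,\tau)=\infty$.*

For one tree the two parts meet: $O^*(\kappa,1)$ is finite exactly when $g<1$, that is, $\kappa<3+2\sqrt2$. In that case the mechanism is the one behind the Kesten–Stigum threshold for Markov models on trees (Kesten and Stigum, 1966).

**Global stopping criterion.** Griesbauer et al. (2026) stop at the first tree whose parameters are all below $\varepsilon=0.1$ in absolute value, and discard that tree. The same rule makes sense on any regular vine.

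**Proposition 3.6.** *Let $0<\varepsilon\le(\kappa-1)/(\kappa+1)$. The examples for Theorems 3.3 and 3.5(ii) can be chosen so that this rule returns exactly $q_\tau$.*

Appendix B proves the upper bounds, and Appendix C the remaining statements.

## 4 Results for Specific Vines

### 4.1 Reference Structures

The MF fit replaces $\Sigma$ by its diagonal, so both distortions are at most $\kappa$. The same bound holds on a C-vine, where every tree is a star. There the fit only replaces the conditional covariance given the first $\tau$ variables by its diagonal.

On a D-vine, each variable lies in at most $\tau+1$ of the sets $C=D_j\cup\{j\}$. The $j$th term of (1) is at most $x_C^T\Sigma_{CC}^{-1}x_C\le|x_C|^2$, so $U_\tau\le\kappa(\tau+1)$. The D-vines used by Griesbauer et al. (2026) are therefore free of exponential growth. Theorems 3.3 and 3.4 show that this protection is lost on general and on greedily learned structures.

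**Table 1.** Bounds on worst-case underestimation for $\kappa=10$.

| | $\tau=1$ | $\tau=3$ | $\tau=5$ | $\tau=10$ |
|---|---|---|---|---|
| MF or C-vine, at most | 10 | 10 | 10 | 10 |
| D-vine, at most | 20 | 40 | 60 | 110 |
| Regular vines, at least | 16 | 152 | 1393 | $3.5\cdot10^5$ |
| Regular vines, at most | 61 | 1108 | 15198 | $7.1\cdot10^6$ |

### 4.2 Branching Example

All our lower bounds use one construction. Each variable is weakly correlated with many descendants in a rooted tree. In the posterior, correlations between different branches keep the spectrum bounded. The truncated fit sees only the correlations along a branch, and their effects compound.

**The posterior.** Fix integers $B,n\ge2$, a number $\gamma\in[1,\kappa]$, and a symmetric matrix $M=(M_{rr'})_{0\le r,r'<n}$ with spectrum in $[1,\kappa]$.

Level $\ell\in[n]$ consists of the $B^\ell$ words of length $\ell$ over $[B]$. Write $v|t$ for the prefix of $v$ of length $t$. The ancestors of a word are its proper prefixes, and siblings differ only in their last letter. We use three linear maps:

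- For $t\le\ell$, the isometry $J_{\ell t}$ sends a vector $\varphi$ on level $t$ to the vector $v\mapsto B^{-(\ell-t)/2}\varphi(v|t)$ on level $\ell$.
- The projection $Q_t$ subtracts the mean within each sibling group of level $t$.
- The projection $P_\ell$ maps onto the constant vectors of level $\ell$.

Define the block of $\Sigma$ between levels $\ell$ and $\ell'$ by
$$\Sigma^{(\ell,\ell')}:=\sum_{t=1}^{\min(\ell,\ell')}M_{\ell-t,\ell'-t}\,J_{\ell t}Q_tJ_{\ell't}^T+\mathbf 1\{\ell=\ell'\}\,\gamma P_\ell .\tag{3}$$

The vectors on level $\ell$ decompose orthogonally into the constants and the spaces $J_{\ell t}(\operatorname{ran}Q_t)$, $t\le\ell$. For a unit vector $\varphi\in\operatorname{ran}Q_t$, the span of $J_{tt}\varphi,\dots,J_{nt}\varphi$ is invariant under $\Sigma$, which acts there as a leading principal submatrix of $M$. On vectors that are constant on each level, $\Sigma$ acts as $\gamma I$. Hence $I\preceq\Sigma\preceq\kappa I$.

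**The stem.** Add a path of $2\tau+1$ variables, independent of the words. Its first vertex is the root, and its last is the parent of all words of level 1.

Split this stem into consecutive blocks of lengths $\tau+1$ and $\tau$. Within each block, pair the $i$th vertex from the start with the $i$th from the end whenever these differ. Give every stem variable variance $(\kappa+1)/2$, every pair covariance $(\kappa-1)/2$, and set all other covariances to zero. The spectrum stays in $[1,\kappa]$, and there is a pair at each distance $1,\dots,\tau$.

**The ancestor vine.** Let $v_\delta$ be the $\delta$th ancestor of $v$, with $v_0=v$, and put $S_k(v):=\{v_0,\dots,v_{k-1}\}$. For $k\le\tau+1$, let $T_k$ have a node $S_k(v)$ for each $v$ with at least $k-1$ ancestors. Join $S_k(v)$ to $S_k(v_1)$ whenever $v$ has at least $k$ ancestors.

This graph is a tree, because exactly one vertex has $k-1$ ancestors. For $k\ge2$, the joined nodes share $S_{k-1}(v_1)$, so the proximity condition holds. Complete the vine arbitrarily, which is possible because the line graph of a tree is connected.

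The edges of $T_k$ are $(v,v_k;v_1,\dots,v_{k-1})$. Thus $D_v$ consists of the $\tau$ nearest ancestors of $v$, or all of them if there are fewer.

## 5 Conclusion

For Gaussian posteriors, stepwise forward KL fitting ends at the truth on every regular vine, but its intermediate fits can misstate variances far more than its MF starting point. The worst-case underestimation grows exponentially in the number of trees, and the base is exactly the Kantorovich constant.

**Future Work.** We have not treated the Rényi and VR-IWAE objectives that Griesbauer et al. (2026) use in computation. The exact base for greedy vines remains open between $2\sqrt K-1$ and $K$. The exact overestimation threshold for $\tau\ge2$ is also open.

## A The Stepwise Fit: Proof of Lemma 2.1

Step 0 returns the true marginals. Suppose that all steps before $t$ return the true parameters. Up to a constant, the objective of step $t$ is
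$$-\sum_{e\in T_t}E_p\log c(W_e;\eta_e),$$
where $c$ is the Gaussian copula density and $W_e$ is the pair of conditional distribution functions entering edge $e$. These functions are determined by the earlier steps, so they are the true ones. Under $p$, the pair $W_e$ therefore follows the Gaussian copula with the true partial correlation. By Gibbs' inequality, that value uniquely minimizes the term of $e$.

We now use the matrix representation of a regular vine (Dißmann et al., 2013). After relabelling, each $j$ has an ordering $i_1,\dots,i_{j-1}$ of $[j-1]$ such that $(j,i_t;i_1,\dots,i_{t-1})$ is an edge of $T_t$, and these are all the edges.

The true pair copula factor of this edge equals
$$\frac{p(z_j\mid z_{i_1},\dots,z_{i_t})}{p(z_j\mid z_{i_1},\dots,z_{i_{t-1}})}.$$
Multiplying the marginal of $z_j$ by the factors with $t\le\tau$ gives $p(z_j\mid z_{D_j})$, where $D_j=\{i_t:t\le\min(\tau,j-1)\}$. The quadratic part of $-2\log q_\tau$ is then (1). ∎

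## B Upper Bounds

### B.1 Proof of Proposition 3.2

The **first step** is a known form of Kantorovich's inequality. Let $V_A$ be the span of the columns of $\Sigma$ indexed by $A$. Take $w=\Sigma c\in V_A$, with $c$ supported on $A$. Since $(\Sigma-I)(\kappa I-\Sigma)\succeq0$,
$$|w|^2\le(\kappa+1)\,c_A^Tw_A-\kappa|c|^2\le\frac{(\kappa+1)^2}{4\kappa}|w_A|^2 .$$
Subtracting $|w_A|^2$ gives
$$\sum_{j\notin A}w_j^2\le g^2\sum_{i\in A}w_i^2\qquad\text{for all }w\in V_A.\tag{4}$$

The **second step** is to expand the residuals over subsets. Define
$$m(A):=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\,r(C),\qquad\text{so that}\qquad r(D)=\sum_{A\subseteq D}m(A).$$
For $A\ne\emptyset$, these vectors have two properties.

- We have $m(A)\in V_A$. Indeed, $r(C)-x\in V_A$ for every $C\subseteq A$, and the copies of $x$ cancel.
- For $i\in A$, we have $m(A)_i=-m(A\setminus\{i\})_i$. Indeed, $r(C)_i=0$ whenever $i\in C$.

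Applying (4) to $m(A)$ therefore yields
$$\sum_{j\notin A}m(A)_j^2\le g^2\sum_{i\in A}m(A\setminus\{i\})_i^2 .\tag{5}$$
Put $E_k:=\sum_{|A|=k}\sum_{j\notin A}m(A)_j^2$, and sum (5) over all $A\subseteq[d]$ of size $k$. Each pair $(A',i)$ with $|A'|=k-1$ and $i\notin A'$ occurs exactly once on the right. Hence $E_k\le g^2E_{k-1}$. As $E_0=|x|^2$,
$$E_k\le g^{2k}|x|^2 .$$

The **third step** is to restrict to the sets $D_j$. Write
$$r(D_j)_j-x_j=\sum_{k=1}^\tau w^{(k)}_j,\qquad w_j^{(k)}:=\sum_{A\subseteq D_j,\ |A|=k}m(A)_j .$$
The last sum has at most $\binom\tau k$ terms, and $j\notin A$ in each. By Cauchy–Schwarz,
$$|w^{(k)}|^2\le\binom\tau kE_k\le\binom\tau kg^{2k}|x|^2 .$$
The triangle inequality over $k$ completes the proof. ∎

### B.2 Proof of Theorems 3.1 and 3.5(i)

By (1), Proposition 3.2 and $\sigma_j^2\ge1$, we have $x^T\Psi_\tau^{-1}x\le(1+s_\tau)^2|x|^2$. Also $x^T\Sigma^{-1}x\ge|x|^2/\kappa$. Thus (2) gives $U_\tau\le\kappa(1+s_\tau)^2$. By Cauchy–Schwarz,
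$$(1+s_\tau)^2\le(\tau+1)\sum_{k=0}^\tau\binom\tau kg^{2k}=(\tau+1)K^\tau .$$

If $s_\tau<1$, the same proposition and $\sigma_j^2\le\kappa$ give $x^T\Psi_\tau^{-1}x\ge(1-s_\tau)^2|x|^2/\kappa$. Since $x^T\Sigma^{-1}x\le|x|^2$, we obtain $O_\tau\le\kappa/(1-s_\tau)^2$. Finally, $\tau g^2\le1/9$ implies $s_\tau\le\sum_{k\ge1}3^{-k}=1/2$. ∎

## C Lower Bounds

### C.1 Regression Along a Branch

Let $v$ be on level $\ell$, and let $w$ be a descendant $\delta\ge0$ levels below it. The diagonal entries of $Q_t$ are $1-1/B$, so (3) gives
$$B^{\delta/2}\Sigma_{vw}=\Big(1-\frac1B\Big)\sum_{r=0}^{\ell-1}B^{-r}M_{r,r+\delta}+\mathbf 1\{\delta=0\}\,\gamma B^{-\ell}.\tag{6}$$

For $k<\ell$, write the residual of $Z_v$ given $Z_{v_1},\dots,Z_{v_k}$ as
$$\sum_{\delta=0}^kB^{-\delta/2}y_\delta Z_{v_\delta},\qquad y_0=1,$$
taking the posterior mean to be zero. The coefficients depend on $v$ only through $\ell$. Define
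$$a_\delta:=-\frac{M_{0\delta}}{M_{00}},\qquad h_0:=1,\qquad h_\delta:=\sum_{i<\delta}a_{\delta-i}h_i\quad(\delta\geq1).$$

**Lemma C.1.** *For fixed $n$, $M$ and $\gamma$, we have $y_\delta\to h_\delta$ as $B\to\infty$.*

*Proof.* Put $C_{\delta i}:=B^{|\delta-i|/2}\Sigma_{v_\delta v_i}$. By (6), $C_{\delta i}\to M_{0,|\delta-i|}$. The normal equations read
$$\sum_{i\le\delta}C_{\delta i}\,y_i+\sum_{i>\delta}B^{-(i-\delta)}C_{\delta i}\,y_i=0,\qquad\delta=1,\dots,k.\tag{7}$$
Their limit is the nonsingular triangular system that defines $h$. ∎

On the ancestor vine we take $\gamma=\kappa$. Our test vectors vanish on the stem and equal $x_v=B^{-\ell/2}\xi_\ell$ on level $\ell$. Because the stem is independent of the words, (1) gives
$$x^T\Psi_\tau^{-1}x=\sum_{\ell=1}^n\frac1{\sigma_\ell^2}\Bigg(\sum_{\delta=0}^{\min(\tau,\ell-1)}y^{(\ell)}_\delta\xi_{\ell-\delta}\Bigg)^2,\qquad x^T\Sigma^{-1}x=\frac{|\xi|^2}\kappa .\tag{8}$$
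Here $y^{(\ell)}$ and $\sigma_\ell^2$ are the coefficients and residual variance on level $\ell$, for $k=\min(\tau,\ell-1)$.

Any $a_1,\dots,a_{n-1}$ with $\sum_\delta a_\delta^2\le g^2$ can be realized. Take
$$M=I+(\kappa-1)uu^T,\qquad u_0=\frac1{\sqrt{\kappa+1}},\qquad u_\delta=-\frac{\sqrt\kappa\,u_0}{g}\,a_\delta .\tag{9}$$
Then $|u|\le1$, so $M$ has spectrum in $[1,\kappa]$. Moreover, $M_{00}=2\kappa/(\kappa+1)$ and $M_{0\delta}=-M_{00}a_\delta$.

### C.2 Proof of Theorem 3.3

Let $n=\tau+1$, $\theta:=K^{-1/2}$ and $c:=1-4\kappa/B\in(0,1)$. Use (9) with $a_\delta:=g^2\theta^\delta$. This is allowed, because $\sum_{\delta\ge1}g^4K^{-\delta}=g^2$. Since $B\ge5$, the dimension is $2\tau+1+\sum_{\ell=1}^{\tau+1}B^\ell\le2B^{\tau+1}$.

The **first step** bounds the covariances along a branch. For $\delta=0$, the right side of (6) is a convex combination of numbers in $[1,\kappa]$, with weight $1-1/B$ on $M_{00}$. Hence
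$$\Sigma_{vv}\le M_{00}(1+\kappa/B)\le M_{00}/c.\tag{10}$$
For $r,\delta\ge1$ we have $|u_r|\le1$ and $|u_{r+\delta}|\le|u_\delta|$, so
$$M_{r,r+\delta}\le(\kappa-1)|u_\delta|=\sqrt{\kappa+1}\,M_{00}a_\delta .$$
The terms with $r\ge1$ in (6) have total weight at most $1/B$. Using $1+\sqrt{\kappa+1}\le3\kappa$, we obtain
$$-B^{\delta/2}\Sigma_{vw}\ge M_{00}\,a_\delta\,(1-3\kappa/B)>0\qquad(\delta\ge1).\tag{11}$$

The **second step** bounds the regression coefficients. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Berman and Plemmons, 1994, Chapter 6). By (11), this applies to the covariance matrix of $Z_{v_1},\dots,Z_{v_k}$. Their covariances with $Z_v$ are negative, so every $y_\delta$ is nonnegative.

The second sum in (7) is therefore nonpositive. Using (10), (11) and $(1-3\kappa/B)/(1+\kappa/B)\ge c$, we get
$$y_\delta\ge c\sum_{i<\delta}a_{\delta-i}\,y_i .$$
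Put $t_\delta:=\sum_{i\le\delta}\theta^{-i}y_i$. The last inequality says $t_\delta-t_{\delta-1}\ge cg^2t_{\delta-1}$. As $t_0=1$,
$$t_\delta\ge(1+cg^2)^\delta\ge(cK)^\delta .$$

The **third step** evaluates (8) at $\xi_\ell=\theta^{\ell-1}$. The inner sum on level $\ell$ equals $\theta^{\ell-1}t_{\ell-1}\ge c^\tau K^{(\ell-1)/2}$. By (10), $\sigma_\ell^2\le M_{00}/c$. Hence
$$U_\tau\ge\frac{\kappa\,c^{2\tau+1}}{M_{00}}\cdot\frac{\sum_{i=0}^\tau K^i}{\sum_{i=0}^\tau K^{-i}}=\frac{\kappa+1}2\,c^{2\tau+1}K^\tau .$$
Letting $B\to\infty$ and using Theorem 3.1 gives the statements about $U^*$. ∎

### C.3 Proof of Theorem 3.4

All limits in this proof are as $B\to\infty$, with $\kappa$ and $\tau$ fixed.

The **first step** is to choose the posterior. Put $b:=\kappa^{1/4}-\kappa^{-1/4}$, so that $\Lambda=1+b^2$. Let $n=\tau+1$ and $a=(0,a_1,\dots,a_\tau)^T$, with $a_\delta:=b^2\Lambda^{-\delta/2}$. Then $|a|^2=b^2(1-\Lambda^{-\tau})<b^2$.

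Let $G:=I-ae_0^T$, where $e_0$ is the first coordinate vector. Two singular values of $G$ have product 1 and difference $|a|$, and the others equal 1. All therefore lie in $(\kappa^{-1/4},\kappa^{1/4})$. Take $M:=\sqrt\kappa\,GG^T$ and $\gamma:=\sqrt\kappa$. Then
$$M_{00}=\sqrt\kappa,\qquad M_{0\delta}=-\sqrt\kappa\,a_\delta,\qquad M_{11}=\sqrt\kappa\,(1+a_1^2),$$
and induction gives $h_\delta=b^2\Lambda^{\delta/2-1}>0$ for $1\le\delta\le\tau$.

Use no stem, and keep only one word $o$ of level 1 together with its descendants. This is a tree with root $o$ and $B^\tau$ leaves, each having $\tau$ ancestors. Its covariance matrix has spectrum in a compact subinterval of $(1,\kappa)$ that does not depend on $B$.

The **second step** makes siblings conditionally independent. The off-diagonal entries of $Q_t$ are $-1/B$ for siblings and zero otherwise. By (3), variables at tree distance $s$ have covariance $O(B^{-s/2})$. For siblings $v,v'$,
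$$\Sigma_{vv'}=\frac{M_{11}-M_{00}}B+O(B^{-2})=\frac{\sqrt\kappa\,a_1^2}B+O(B^{-2}).$$
By (6) and Lemma C.1, their conditional covariance given all their ancestors is
$$\Sigma_{vv'}+\frac{h_1M_{01}}B+o(1/B)=o(1/B).$$

Subtract this conditional covariance from $\Sigma_{vv'}$, for every pair of distinct siblings. The change is block diagonal, with blocks of size at most $B$, so its operator norm is $o(1)$. For large $B$, the spectrum stays in $[1,\kappa]$. Covariances along branches are unchanged, and siblings are now independent given their ancestors. This is our posterior.

The **third step** compares edge weights. Let $k\ge1$, and suppose that $v$ has at least $k+1$ ancestors. The partial correlation of $(v,v_{k+1};v_1,\dots,v_k)$ is a regression coefficient times a ratio of conditional standard deviations. That ratio lies in $[\kappa^{-1/2},\kappa^{1/2}]$. By Lemma C.1 and $h_{k+1}>0$, this edge has weight of exact order $B^{-(k+1)/2}$.

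For a sibling $v'$, let $y$ denote the coefficients of the regression on all ancestors. Conditional independence gives
$$\operatorname{Cov}(Z_v,Z_{v'}\mid Z_{v_1},\dots,Z_{v_k})=\operatorname{Var}\Big(\sum_{\delta>k}B^{-\delta/2}y_\delta Z_{v_\delta}\,\Big|\,Z_{v_1},\dots,Z_{v_k}\Big)=O(B^{-(k+1)}).$$
For large $B$, the ancestor edge is thus strictly heavier than every sibling edge $(v,v';v_1,\dots,v_k)$.

The **fourth step** identifies the relevant part of any greedy vine. We prove the following for $k=1,\dots,\tau$:

> $(H_k)$ If $v$ has at least $k$ ancestors, then $S_k(v)$ is a node of $T_k$. Its neighbours are exactly $S_k(v_1)$ and the sets $S_k(w)$ for children $w$ of $v$.

Parent–child correlations have exact order $B^{-1/2}$, and all other correlations between distinct variables are $O(1/B)$. So $T_1$ is the rooted tree, and $(H_1)$ holds.

Assume $(H_k)$, and let $v$ have at least $k+1$ ancestors. Apply $(H_k)$ to $v$ and $v_1$. The proximity condition then allows $S_{k+1}(v)$ to be joined only to $S_{k+1}(w)$, where $w$ is the parent, a sibling or a child of $v$.

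Consider the set of nodes $S_{k+1}(w)$ with $w$ equal to $v$ or descended from it. The only allowed edges leaving this set are the ancestor edge and the sibling edges of $v$. The ancestor edge is strictly the heaviest, so it belongs to every maximum spanning tree. This holds for every such $v$, and a sibling edge would then close a cycle. This proves $(H_{k+1})$.

The **fifth step** bounds the distortion. Let $v$ be a leaf. By induction and $(H_k)$, the only node of $T_k$ containing $v$ is $S_k(v)$, and it has degree one. The factors of $q_\tau$ involving $z_v$ therefore multiply to $p(z_v\mid z_{v_1},\dots,z_{v_\tau})$.

Thus $q_\tau$ is the product of these leaf conditionals and its Gaussian marginal on the other variables. Take $x=e_o$, so that $x^T\Sigma^{-1}x\le1$. Keeping only the leaf terms of $x^T\Psi_\tau^{-1}x$ gives
$$U_\tau\ge B^\tau\,\frac{B^{-\tau}y_\tau^2}{\Sigma_{vv}}\longrightarrow\frac{h_\tau^2}{\sqrt\kappa}=\frac{b^4}{\Lambda^2\sqrt\kappa}\,\Lambda^\tau .$$
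The theorem follows for large $B$, with $c_\kappa=b^4/(2\Lambda^2\sqrt\kappa)$. ∎

### C.4 Proof of Theorem 3.5(ii)

Use the ancestor vine with $n>\tau$, and let $N:=\lceil\tau/2\rceil$. Set $a_\delta:=-1/N$ for the $N$ integers $\delta\in(\tau/2,\tau]$, and $a_\delta:=0$ otherwise. Then $\sum_\delta a_\delta^2=1/N\le g^2$, so (9) applies.

Any two indices in the support of $a$ sum to more than $\tau$. Hence $h_\delta=a_\delta$ for $1\le\delta\le\tau$. The partial sums $h_0+\dots+h_k$ lie in $[0,1]$ for $k\le\tau$, and the sum vanishes at $k=\tau$.

Take $\xi_\ell=1$ for all $\ell$ in (8). By Lemma C.1 and $\sigma_\ell^2\ge1$,
$$\limsup_{B\to\infty}x^T\Psi_\tau^{-1}x\le\tau,\qquad x^T\Sigma^{-1}x=n/\kappa .$$
Therefore $O^*(\kappa,\tau)\ge n/(\kappa\tau)$ for every $n>\tau$. ∎

### C.5 Proof of Proposition 3.6

For each $t\le\tau$, the stem contains a pair at distance $t$, and this pair is independent of all other variables. It gives an edge of $T_t$ with partial correlation $(\kappa-1)/(\kappa+1)\ge\varepsilon$. By Lemma 2.1, the rule does not stop at any of these trees.

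An edge of $T_{\tau+1}$ links a vertex $v$ to $v_{\tau+1}$. If $v_{\tau+1}$ is on the stem, the two variables lie in different independent blocks, so their partial correlation is zero. This covers every edge in the example for Theorem 3.3, where $n=\tau+1$.

In the example for Theorem 3.5(ii), the remaining edges have partial correlation $O(B^{-(\tau+1)/2})$ by Lemma C.1. This is below $\varepsilon$ in absolute value for large $B$. In both cases the rule stops at $T_{\tau+1}$ and returns $q_\tau$. ∎
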